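# The Worst-Case Gap of Integer-Forcing Source Coding with Distributed Orthogonal Precoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integer-forcing (IF) source coding operates within a constant gap of the Berger–Tung benchmark for every Gaussian source vector, provided the sources are first rotated jointly. A joint rotation, however, gives up the distributed nature of the scheme. We study what can be guaranteed when each encoder applies an orthogonal transformation to $T$ of its own samples and all quantizers have the same rate. The transformations may depend on the per-encoder benchmark rate $R$, but not on the covariance matrix. For a fixed number $K\ge2$ of sources and $R\le T\le 2^{R^{o(1)}}$, we prove that the smallest worst-case gap is $(\frac12+o(1))\log R$ bits per encoder. For all $T\le 2^{R^{1-\epsilon}}$ it is of order $R/T+\log R$, with or without successive cancellation. Without successive cancellation, no block length gives a constant gap: the gap is at least $(\frac14-o(1))\log\log R$, uniformly in $T$. The same bounds hold for equal-rate IF equalization with per-user orthogonal precoding over the $K\times K$ Gaussian multiple-access channel.

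## I. Introduction

In integer-forcing (IF) source coding [1], separate encoders observe correlated Gaussian sources, quantize them with a common lattice, and reduce the result modulo a coarser lattice. The decoder recovers integer combinations of the quantized signals that have small variance, and solves for the signals. The encoders need to know only their rate. For some covariance matrices, however, there is no good full-rank set of combinations, and the scheme falls far short of the Berger–Tung benchmark.

Domanovitz and Erez [2] studied two remedies. A random rotation of the source vector makes a large loss improbable. A number-theoretic space-time rotation bounds the loss, for every covariance matrix and every rate, by a constant that depends only on the number of sources. The second result is attributed in [2, Sec. V-A] to Ordentlich, and is the counterpart of the constant-gap theorem for IF equalization [3].

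Both remedies mix the observations of different encoders. Nature sometimes supplies the random rotation, which leads to outage guarantees for relay networks [2], [4]. The zero-outage guarantee requires a centralized encoder.

We ask what zero-outage guarantee is possible when the scheme remains distributed. Each encoder may rotate a block of $T$ of its own samples, and the rotations may be redesigned for each target rate $R$. All $KT$ quantizers have the same rate, as in [2]. We prove the following.

- A gap of $\frac12\log R+O(\log\log R)$ bits per encoder is achievable whenever $T\ge R$.
- The leading term cannot be improved by any choice of rotations with $T\le 2^{R^{o(1)}}$.
- For $T\le2^{R^{1-\epsilon}}$, the optimal gap has order $R/T+\log R$, even with successive cancellation.
- Without successive cancellation, the gap tends to infinity with $R$ however large $T$ is.

Per-user precoding for IF was examined numerically, for fading multiple-access channels, in [5]. The closest earlier impossibility result is the pigeonhole bound for multiuser lattice codes [6], [7]. It shows that a fixed distributed code cannot have the non-vanishing determinant property on which [2] and [3] rely. Our bound of order $R/T$ is a version of that argument. It becomes void once the block length is comparable to the rate, and the other lower bounds need a different idea.

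That idea is to play many sources against one another. Let $\mathbf Q$ be the relative rotation of two encoders. For each of exponentially many regression coefficients $x$, a small gap requires a short integer vector $\mathbf u$ with $x\mathbf Q\mathbf u$ close to $\mathbb Z^T$. If one $\mathbf u$ serves many values of $x$, then some multiple $t\mathbf Q\mathbf u$ must be far closer to $\mathbb Z^T$. By duality, this exceptionally good combination for one source causes a large loss for another. When $T$ is very large, each $x$ may use a different $\mathbf u$, and we argue instead with the parts that these vectors have in common.

The proofs adapt three tools from combinatorics: the dissociated-set argument behind Chang's lemma [8], the sampling argument of Croot and Sisask [9], and the kernel-and-petal decomposition used in sunflower bounds [10], [11]. We prove the versions that we need.

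Section II sets up the problem. Section III gives the upper bound and Section IV the lower bounds. Section V treats the multiple-access channel, and Section VI lists what remains open.

## II. Problem Formulation and Background

Logarithms are to base 2, and $[N]=\{1,\dots,N\}$. We write $d(\mathbf y)$ for the Euclidean distance from a vector or scalar $\mathbf y$ to the nearest integer point. The volume of a set of linearly independent vectors is that of the parallelepiped they span. The symbols $c$ and $c_K$ denote an absolute constant and a constant depending only on $K$, and their values may change between occurrences. Throughout, $K\ge2$ and $R\ge4$.

### A. Compound Source Model

Encoder $k$ observes i.i.d. samples of the $k$th entry of $\mathbf x\sim\mathcal N(\mathbf 0,\mathbf K_{\mathbf{xx}})$. As in [2], the distortion is normalized to one. Put $\boldsymbol\Sigma=\mathbf I+\mathbf K_{\mathbf{xx}}$, and let $\boldsymbol\Sigma_S$ denote a principal submatrix. With unit-variance additive test channels, the smallest common rate in the Berger–Tung region [12] is
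$$
R_{\rm sym}(\boldsymbol\Sigma)=\max_{\emptyset\ne S\subseteq[K]}\frac1{2|S|}\log\frac{\det\boldsymbol\Sigma}{\det\boldsymbol\Sigma_{S^c}}
=\max_{\emptyset\ne S\subseteq[K]}\frac{-1}{2|S|}\log\det\big((\boldsymbol\Sigma^{-1})_S\big). \tag{1}
$$
The compound class is
$$
\mathcal K(R)=\{\boldsymbol\Sigma\succeq\mathbf I:\ R_{\rm sym}(\boldsymbol\Sigma)\le R\}.
$$

### B. Integer Forcing with Distributed Precoding

Encoder $k$ multiplies each block of $T$ samples by an orthogonal matrix $\mathbf P_k$. IF source coding is then applied to the resulting $KT$ signals. For a positive definite $K\times K$ matrix $\mathbf G$ and $\mathbf a=(\mathbf a_1,\dots,\mathbf a_K)\in\mathbb Z^{KT}$, define
$$
q_{\mathbf G}(\mathbf a)=\sum_{j,k}G_{jk}\langle\mathbf P_j^\top\mathbf a_j,\mathbf P_k^\top\mathbf a_k\rangle .
$$
Let $\Lambda_{\mathbf G}$ be the lattice $\mathbb Z^{KT}$ with squared length $q_{\mathbf G}$. Its dual is $\Lambda_{\mathbf G^{-1}}$. The combination of the quantized signals with coefficient vector $\mathbf a$ has variance $q_{\boldsymbol\Sigma}(\mathbf a)$.

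For a lattice $\Lambda$ of rank $n$, let $\lambda(\Lambda)$ be its last successive minimum. Let $\ell(\Lambda)\le\lambda(\Lambda)$ be the minimum, over ordered sets of $n$ independent lattice vectors, of the largest Gram–Schmidt length. The rates of IF source coding [1] and of its successive version [13], [2, Sec. II-C], in bits per sample per encoder, are
$$
R_{\rm IF}(\boldsymbol\Sigma)=\log\lambda(\Lambda_{\boldsymbol\Sigma}),\qquad
R_{\rm SUC}(\boldsymbol\Sigma)=\log\ell(\Lambda_{\boldsymbol\Sigma}). \tag{2}
$$
All our bounds concern these rates. The optimal worst-case gap is
$$
\Delta_{\rm IF}(R,T)=\inf_{\mathbf P_1,\dots,\mathbf P_K}\ \sup_{\boldsymbol\Sigma\in\mathcal K(R)}\big(R_{\rm IF}(\boldsymbol\Sigma)-R\big),
$$
and $\Delta_{\rm SUC}(R,T)\le\Delta_{\rm IF}(R,T)$ is defined in the same way. The sum-rate gap is $K$ times larger.

We will use the following standard fact.

**Lemma 1.** If $\ell(\Lambda)\le C$, then any $r$ independent vectors of the dual lattice have volume at least $C^{-r}$.

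*Proof.* Let $\mathbf b_1,\dots,\mathbf b_n$ attain $\ell(\Lambda)$, and let $\mathbf w_1,\dots,\mathbf w_r$ be the dual vectors. Unimodular operations on the $\mathbf w_i$ preserve volume. We may therefore assume that the integer matrix $[\langle\mathbf w_i,\mathbf b_j\rangle]$ is in echelon form, with pivots in columns $j_1<\dots<j_r$.

In the orthonormal Gram–Schmidt basis, the coordinates of $\mathbf w_i$ before position $j_i$ vanish, and the one at position $j_i$ has magnitude at least $1/C$. The minor on columns $j_1,\dots,j_r$ thus has magnitude at least $C^{-r}$. ∎

Applying Lemma 1 to the coordinate vectors of the encoders in $S$ gives $R_{\rm SUC}(\boldsymbol\Sigma)\ge R_{\rm sym}(\boldsymbol\Sigma)$. Hence (1) is the appropriate benchmark for distributed precoding, and both gaps are nonnegative.

## III. Upper Bound on the Worst-Case Gap

Define
$$
\mathcal G=\{\mathbf G:\ 4^{-KR}\mathbf I\preceq\mathbf G\preceq4^{KR}\mathbf I,\ \ \det\mathbf G_S\ge1\text{ for all }S\}.
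$$
If $\boldsymbol\Sigma\in\mathcal K(R)$, then $4^R\boldsymbol\Sigma^{-1}\in\mathcal G$. Indeed, its principal minors are at least one by (1), and its eigenvalues are at most $4^R$, hence at least $4^{-(K-1)R}$.

The next lemma controls all the dual lattices simultaneously.

**Lemma 2.** There exist orthogonal $\mathbf P_1,\dots,\mathbf P_K$ and $\gamma\ge2^{-c_K(1+R/T)}$ such that
$$
q_{\mathbf G}(\mathbf a)\ge\gamma\min(\|\mathbf a\|^2,T)\qquad\text{for all }\mathbf G\in\mathcal G,\ \mathbf a\in\mathbb Z^{KT}. \tag{3}
$$

*Proof.* See Appendix A. ∎

**Theorem 1.** For every $T\ge1$,
$$
\Delta_{\rm IF}(R,T)\le\tfrac12\log R+\tfrac12\log\log R+c_K\Big(1+\frac RT\Big).
$$

*Proof.* Write $\vartheta(E)=\sum_{\mathbf y\in E}e^{-\pi\|\mathbf y\|^2}$. By [14, Lemma 1.5], every full-rank lattice $L\subset\mathbb R^n$ and every $\mathbf t\in\mathbb R^n$ satisfy
$$
\vartheta\big(\{\mathbf y\in L+\mathbf t:\|\mathbf y\|>\sqrt n\}\big)\le2\cdot4^{-n}\,\vartheta(L). \tag{4}
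$$

Take the precoders of Lemma 2 and any $\mathbf G\in\mathcal G$. Put $n=KT$, $\sigma^2=(K+\ln n)/\gamma$ and $L=\sigma^{-1}\Lambda_{\mathbf G^{-1}}$, so that $L^*=\sigma\Lambda_{\mathbf G}$. By (3), the points of $L^*$ with $\|\mathbf a\|^2\ge T$ are longer than $\sqrt n$. Bounding their contribution by (4), and that of the remaining points by (3), we obtain
$$
\vartheta(L^*)\le\big(1+3e^{-\pi(K+\ln n)}\big)^n+\tfrac18\vartheta(L^*)\le1.01+\tfrac18\vartheta(L^*).
$$
Thus $\vartheta(L^*)\le1.2$, and Poisson summation gives $\vartheta(L+\mathbf t)\ge\frac{0.8}{1.2}\vartheta(L)$ for every $\mathbf t$. By (4), every coset of $L$ then has a point of length at most $\sqrt n$. Since $\lambda(L)$ is at most twice the covering radius,
$$
\log\lambda(\Lambda_{\mathbf G^{-1}})\le\log(2\sigma\sqrt n)\le\tfrac12\log(T\log2T)+c_K(1+R/T). \tag{5}
$$

For $\mathbf G=4^R\boldsymbol\Sigma^{-1}$, the left side equals $R_{\rm IF}(\boldsymbol\Sigma)-R$. This proves the theorem when $T\le R$. When $T>R$, split the block into sub-blocks with lengths between $\lceil R\rceil$ and $2\lceil R\rceil$, and precode each separately. The lattice is then an orthogonal direct sum, and (5) applies to each summand. ∎

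## IV. Lower Bounds on the Worst-Case Gap

### A. A Family of Sources

Let $N=\lfloor2^{(R-1)/2}\rfloor$. For an integer $x$ and a real $M$ with $1\le|x|\le N$ and $1\le M\le N$, let
$$
\boldsymbol\Sigma=4^R\left(\begin{bmatrix}M^{-2}+x^2M^2&-xM^2\\-xM^2&M^2\end{bmatrix}\oplus\mathbf I_{K-2}\right). \tag{6}
$$
The $2\times2$ matrix has determinant one, diagonal entries at least one, and trace at most $3N^4\le4^R$. Therefore $\boldsymbol\Sigma\succeq\mathbf I$ and $R_{\rm sym}(\boldsymbol\Sigma)=R$. Also $\frac12\log\det\boldsymbol\Sigma=KR$, so for these sources our benchmark coincides with the sum-rate benchmark of [2].

Fix the precoders and put $\mathbf Q=\mathbf P_2\mathbf P_1^\top$. The orthogonal summand of $2^{-R}\Lambda_{\boldsymbol\Sigma}$ that belongs to the first two encoders is isometric to
$$
L_{\mathbf Q}(x,M)=\big\{\big(\mathbf u/M,\ M(\mathbf v-x\mathbf Q\mathbf u)\big):\ \mathbf u,\mathbf v\in\mathbb Z^T\big\}.
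$$

**Lemma 3.** Suppose that $R_{\rm SUC}\le R+\log C$ on $\mathcal K(R)$, where $C\ge1$. For all $x$ and $M$ as above:

1. Any $r$ independent vectors of $L_{\mathbf Q}(x,M)$ have volume at least $C^{-r}$.
2. If $\mathbf u\in\mathbb Z^T$ and $0<\|\mathbf u\|\le\rho\le N/(2C)$, then $d(x\mathbf Q\mathbf u)>1/(3C^2\rho)$.
3. If $M>C$, some nonzero $\mathbf u\in\mathbb Z^T$ satisfies
$$
\|\mathbf u\|\le CM,\qquad d(x\mathbf Q\mathbf u)\le C/M. \tag{7}
$$
4. If moreover $R_{\rm IF}\le R+\log C$ on $\mathcal K(R)$, then (7) has $T$ linearly independent integer solutions, whether or not $M>C$.

*Proof.* Passing to an orthogonal summand does not increase $\lambda$ or $\ell$: project the vectors and keep those that raise the rank. Hence $\ell(L_{\mathbf Q}(x,M))\le C$. Exchanging the first two sources and replacing $x$ by $-x$ gives $\ell(L_{\mathbf Q^\top}(-x,M))\le C$.

The dual of $L_{\mathbf Q}(x,M)$ is
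$$
\{(M(\mathbf a+x\mathbf Q^\top\mathbf b),\ \mathbf b/M):\ \mathbf a,\mathbf b\in\mathbb Z^T\},
$$
which is isometric to $L_{\mathbf Q^\top}(-x,M)$. Part 1 therefore follows from Lemma 1.

Part 1 with $r=1$ and $M=2C\rho$ gives $C^{-2}\le(2C)^{-2}+4C^2\rho^2d(x\mathbf Q\mathbf u)^2$, which implies part 2.

The first vector of a set attaining $\ell$ has length at most $C$. Nonzero vectors with $\mathbf u=\mathbf 0$ have length at least $M$. This proves part 3.

In part 4 there are $2T$ independent vectors of length at most $C$, and their $\mathbf u$-components span $\mathbb R^T$. ∎

### B. Subexponential Block Lengths

The next two lemmas show that if many multiples of a vector are close to a lattice, then some multiple is much closer. The first is more efficient. The second does not depend on the dimension.

**Lemma 4.** Let $\mathbf w\in\mathbb R^T$ and $0<\beta,\varepsilon\le1$. Suppose that $d(x\mathbf w)\le\delta$ for at least $\beta N$ values $x\in[N]$, and that $d(t\mathbf w)>\varepsilon$ for all $t\in[N]$. Then
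$$
\log N<6h\log(4h\sqrt T/\varepsilon),\qquad\text{where } h=1+16\delta^2+\log(1/\beta).
$$

*Proof.* See Appendix B. ∎

**Lemma 5.** Let $\Gamma$ be a subgroup of a Euclidean space whose nonzero elements have length at least $1/2$. Suppose that $\operatorname{dist}(x\mathbf w,\Gamma)\le1/10$ for at least $\beta N>0$ values $x\in[N]$. Then, for every integer $\nu\ge1$, at least $(\beta/2)^\nu N-1$ values $t\in[N]$ satisfy $\operatorname{dist}(t\mathbf w,\Gamma)\le1/\sqrt\nu$.

*Proof.* See Appendix C. ∎

**Theorem 2.** For every $T\ge1$,
$$
\Delta_{\rm SUC}(R,T)\ge\frac R{4T}-\tfrac14\log T-c, \tag{8}
$$
$$
\Delta_{\rm IF}(R,T)\ge\tfrac12\log R-\log\log(RT)-c, \tag{9}
$$
$$
\Delta_{\rm SUC}(R,T)\ge\tfrac14\log R-\tfrac12\log\log(RT)-c, \tag{10}
$$
$$
\Delta_{\rm SUC}(R,T)\ge\tfrac1{12}\log\frac R{\log2T}-c. \tag{11}
$$

*Proof.* Fix the precoders, and let $\log C\ge0$ be their worst-case gap for the scheme in question. By enlarging $c$, we may assume that $R$ exceeds any given absolute constant.

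If $2C>N$, then (8) holds. Otherwise let $\mathbf u$ be a coordinate vector. Dirichlet's theorem gives $t\in[N]$ with $d(t\mathbf Q\mathbf u)\le2\sqrt T\,N^{-1/T}$. By Lemma 3(2) this distance exceeds $1/(3C^2)$, which gives (8).

The other three bounds hold if $C>R$. So assume $C\le R$, in which case $20C^3\le N$. An integer vector of length at most $\rho$ has $\ell_1$ norm at most $\rho^2$, so there are at most $(2T+1)^{\rho^2}$ such vectors. Consequently, if (7) has a nonzero solution for each $x\in[N]$, then a single nonzero $\mathbf u$ solves it for a fraction at least
$$
\beta=(2T+1)^{-C^2M^2}
$$
of these $x$. Put $\mathbf w=\mathbf Q\mathbf u$. For $M\le10C$, Lemma 3(2) gives
$$
d(t\mathbf w)>\varepsilon:=\frac1{3C^3M}\qquad\text{for all }t\in[N]. \tag{12}
$$

For (9), use Lemma 3(4) with $M=1$. Lemma 4 applies with $\delta=C$ and $h=O(C^2\log(RT))$, and yields $R=O(C^2\log^2(RT))$.

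For (10), use Lemma 3(3) with $M=2C$. Now $\delta=1/2$ and $h=O(C^4\log(RT))$, so $R=O(C^4\log^2(RT))$.

For (11), use Lemma 3(3) with $M=10C$, and apply Lemma 5 with $\Gamma=\mathbb Z^T$ and $\nu=\lceil\varepsilon^{-2}\rceil=\lceil900C^8\rceil$. In view of (12), we must have $(\beta/2)^\nu N\le1$. Thus $R=O(C^{12}\log2T)$. ∎

**Corollary 1.** Fix $K\ge2$ and $0<\epsilon<1$, and let $R\to\infty$.

1. If $T\ge R$ and $\log T=R^{o(1)}$, then
$$
\Delta_{\rm IF}(R,T)=\big(\tfrac12+o(1)\big)\log R.
$$
If $R\le T\le R^{O(1)}$, then $\Delta_{\rm IF}(R,T)=\frac12\log R+O(\log\log R)$.
2. Uniformly for $1\le T\le2^{R^{1-\epsilon}}$, both $\Delta_{\rm IF}(R,T)$ and $\Delta_{\rm SUC}(R,T)$ are $\Theta(R/T+\log R)$.

*Proof.* Theorem 1 gives the upper bounds, and (9) completes part 1. In part 2, (11) gives $\Delta_{\rm SUC}\ge\frac\epsilon{12}\log R-c$, which suffices when $T>R$. When $T\le R$, (8) also gives $R/T\le4\Delta_{\rm SUC}+\log R+c=O(\Delta_{\rm SUC})$. ∎

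### C. Arbitrary Block Lengths

Theorem 2 says nothing when $T$ is exponential in $R$. In that range there are more short integer vectors than values of $x$, and a precoder might reserve different vectors for different sources. The next theorem shows that even this cannot give a constant gap. Its proof exploits the fact that IF needs a full-rank set of short vectors.

**Theorem 3.** For every $T\ge1$,
$$
\Delta_{\rm IF}(R,T)\ge\frac14\log\frac{\log R}{\log\log R}-c .
$$
In particular, $\inf_T\Delta_{\rm IF}(R,T)\to\infty$ as $R\to\infty$.

*Proof.* See Appendix D. ∎

## V. Application: The Gaussian Multiple-Access Channel

Consider the real channel $\mathbf y=\mathbf H\mathbf x+\mathbf z$ with $K$ single-antenna users, $K$ receive antennas, unit powers and unit noise variance. Put $\mathbf F=\mathbf I+\mathbf H^\top\mathbf H$. Let $\mathcal H(R)$ consist of the channels whose sum capacity is $KR$ and whose capacity region contains $(R,\dots,R)$. Equivalently, $\det\mathbf F_S\ge4^{|S|R}$ for all $S$, with equality for $S=[K]$.

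User $k$ precodes $T$ equal-rate streams with the orthogonal matrix $\mathbf P_k^\top$. The IF rate per user is $\max\{0,-\log\lambda(\Lambda_{\mathbf F^{-1}})\}$ [15], [3]. For successive IF, $\ell$ replaces $\lambda$ [16]. Define the worst-case gap as $R$ minus the infimum of this rate over $\mathcal H(R)$.

**Corollary 2.** Theorems 1–3 and Corollary 1 hold for these gaps, optimized over the precoders.

*Proof.* For $\mathbf H\in\mathcal H(R)$, the matrix $\mathbf G=4^{-R}\mathbf F$ has determinant one, principal minors at least one, and eigenvalues at least $4^{-R}$. It therefore lies in $\mathcal G$, and the proof of Theorem 1 applies.

Conversely, for $\boldsymbol\Sigma$ as in (6), the matrix $\mathbf F=16^R\boldsymbol\Sigma^{-1}\succeq\mathbf I$ defines a channel in $\mathcal H(R)$ with $2^R\Lambda_{\mathbf F^{-1}}=2^{-R}\Lambda_{\boldsymbol\Sigma}$. The same holds with the first two users exchanged. A gap $\log C<R$ thus implies the conclusions of Lemma 3, which are all that the lower bounds use. A gap equal to $R$ satisfies those bounds trivially. ∎

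Thus the constant-gap theorem of [3] does not extend to transmit antennas that must apply their orthogonal precoders separately, whatever the time extension.

## VI. Summary

With a joint rotation, equal-rate IF source coding has a bounded worst-case gap. With one rotation per encoder, the gap is unbounded for every choice of block length. It equals $(\frac12+o(1))\log R$ bits per encoder for $R\le T\le2^{R^{o(1)}}$. Successive cancellation does not change its order for $T\le2^{R^{1-\epsilon}}$.

Three questions remain open. For unrestricted $T$, our bounds place the optimal gap between orders $\log\log R$ and $\log R$. For successive IF, we do not determine the leading constant, nor exclude a bounded gap at exponential block lengths. Finally, the lower bounds do not cover non-orthogonal or redundant precoders, or unequal quantizer rates within a block.

## Appendix A: Proof of Lemma 2

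Draw the $\mathbf P_k$ independently from the Haar measure, and let $\gamma\le1/4$. Inequality (3) is automatic unless $0<\|\mathbf a\|^2\le4^{KR}T$. Fix such an $\mathbf a$, put $\theta=\min(\|\mathbf a\|^2,T)$, and let $E_{\mathbf a}$ be the event that $q_{\mathbf G}(\mathbf a)<\gamma\theta$ for some $\mathbf G\in\mathcal G$.

We first pass to Gaussian vectors. Let $\xi_1,\dots,\xi_K>0$ be independent of each other and of the precoders, with $T\xi_k^2\sim\chi^2_T$. The vectors $\mathbf z_k=\xi_k\mathbf P_k^\top\mathbf a_k$ are independent and distributed as $\mathcal N(\mathbf 0,v_k\mathbf I)$, where $v_k=\|\mathbf a_k\|^2/T$. The probability that $\xi_k\in[1/2,2]$ is positive for each $T$ and tends to one, so it is at least an absolute constant $p>0$.

Let $\mathcal G'$ be the set of symmetric matrices with eigenvalues in $[4^{-KR-1},4^{KR+1}]$ and with $\det\mathbf G'_S\ge4^{-|S|}$ for all $S$. Suppose that $E_{\mathbf a}$ occurs and that all $\xi_k\in[1/2,2]$. Then the matrix with entries $G'_{jk}=G_{jk}/(\xi_j\xi_k)$ lies in $\mathcal G'$ and satisfies $\sum_{j,k} G'_{jk}\langle\mathbf z_j,\mathbf z_k\rangle<\gamma\theta$.

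The set $\mathcal G'$ has a $4^{-KR-1}$-net $\mathcal G''\subseteq\mathcal G'$ in operator norm with at most $2^{c_KR}$ elements. The net point $\mathbf G''$ nearest to $\mathbf G'$ satisfies $\mathbf G''\preceq2\mathbf G'$. Hence
$$
p^K\Pr(E_{\mathbf a})\le\sum_{\mathbf G''\in\mathcal G''}\Pr\Big(\sum_{j,k}G''_{jk}\langle\mathbf z_j,\mathbf z_k\rangle<2\gamma\theta\Big).
$$

Let $\tau=T/(2\gamma\theta)$ and $\mathbf V=\operatorname{diag}(v_k)$. By the Chernoff bound, each term is at most
$$
e^T\det(\mathbf I+2\tau\mathbf V^{1/2}\mathbf G''\mathbf V^{1/2})^{-T/2}.
$$
Expanded in principal minors, the determinant equals
$$
\sum_{S\subseteq[K]}\det\mathbf G''_S\prod_{k\in S}2\tau v_k\ \ge\ \prod_k\Big(1+\frac{\|\mathbf a_k\|^2}{4\gamma\theta}\Big)\ \ge\ \frac1{4K\gamma}\prod_k\max\Big(1,\frac{\|\mathbf a_k\|^2}T\Big).
$$
The last step uses $\theta\le T$ and $\gamma\le1/4$ for every block, and $\|\mathbf a_k\|^2\ge\theta/K$ for the longest block. Summing over $\mathbf a$ gives
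$$
\sum_{\mathbf a}\Pr(E_{\mathbf a})\le2^{c_K(R+T)}\gamma^{T/2}\Bigg(\sum_{\substack{\mathbf b\in\mathbb Z^T\\ \|\mathbf b\|\le2^{KR}\sqrt T}}\max\Big(1,\frac{\|\mathbf b\|}{\sqrt T}\Big)^{-T}\Bigg)^K .
$$

For $j\ge0$, a volume comparison shows that at most $(\sqrt{2\pi e}\,(2^j+\frac12))^T\le(7\cdot2^j)^T$ integer vectors have length at most $2^j\sqrt T$. Splitting into dyadic shells bounds the inner sum by $(KR+2)14^T$. The total is therefore less than one for $\gamma=2^{-c_K(1+R/T)}$ with $c_K$ large enough. ∎

## Appendix B: Proof of Lemma 4

The argument follows the idea of Chang's lemma [8]. Let $m=\lceil3h\sqrt T/\varepsilon\rceil$. If the conclusion fails, then $N\ge m^{6h}$.

Call $J\subseteq[T]$ *dissociated* if $d(\sum_{j\in J}\sigma_jw_j)\ge N^{-1/2}$ for every nonzero $\boldsymbol\sigma\in\{-1,0,1\}^J$. Let $J$ be a maximal dissociated set, and put
$$
\Phi(x)=\prod_{j\in J}\frac{2+\cos2\pi xw_j}3 .
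$$
Each factor equals $1-\frac23\sin^2\pi xw_j$, which is at least $3^{-\sin^2\pi xw_j}\ge2^{-16d(xw_j)^2}$. So the average of $\Phi$ over $[N]$ is at least $\beta2^{-16\delta^2}=2\cdot2^{-h}$.

On the other hand, $\Phi$ is a convex combination of the exponentials $e^{2\pi ix\sum_j\sigma_jw_j}$, and $\boldsymbol\sigma=\mathbf 0$ has weight $(2/3)^{|J|}$. Every other exponential has an average over $[N]$ of magnitude at most $1/(2\sqrt N)\le2^{-h}$. Thus $(2/3)^{|J|}\ge2^{-h}$, and $|J|\le2h$.

By Dirichlet's theorem, there is an integer $1\le t\le m^{2h}\le N$ with $d(tw_j)\le1/m$ for all $j\in J$. By maximality of $J$, every $w_i$ is within $N^{-1/2}$, modulo one, of a $\{-1,0,1\}$-combination of the $w_j$, $j\in J$. Hence
$$
d(tw_i)\le\frac{2h}m+\frac{m^{2h}}{\sqrt N}\le\frac{3h}m\le\frac\varepsilon{\sqrt T}\qquad\text{for all }i.
$$
This gives $d(t\mathbf w)\le\varepsilon$, a contradiction. ∎

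## Appendix C: Proof of Lemma 5

We adapt the sampling argument of [9]. Let $B\subseteq[N]$ be the given set of values of $x$. For $x\in B$, choose $\mathbf e(x)\in x\mathbf w+\Gamma$ of length at most $1/10$. If $x_1-x_2=x_3-x_4$ with all four in $B$, then
$$
\mathbf e(x_1)-\mathbf e(x_2)=\mathbf e(x_3)-\mathbf e(x_4), \tag{13}
$$
because the two sides differ by an element of $\Gamma$ of length at most $2/5$.

Let $\boldsymbol\mu$ be the mean of $\mathbf e$ over $B$. Call $(x_1,\dots,x_\nu)\in B^\nu$ *typical* if $\frac1\nu\sum_i\mathbf e(x_i)$ is within $1/(2\sqrt\nu)$ of $\boldsymbol\mu$. The mean squared deviation of this average is at most $1/(100\nu)$, so at least half of the tuples are typical.

Classify the tuples by their differences $(x_2-x_1,\dots,x_\nu-x_1)$. There are at most $(2N)^{\nu-1}$ classes, so some class contains at least $(\beta/2)^\nu N$ typical tuples.

Among these, let $(x_i)$ be the one with the smallest first entry. Each of the others equals $(x_i+t)$ for a different $t\in[N]$. By (13), the vector $\mathbf e(x_i+t)-\mathbf e(x_i)\in t\mathbf w+\Gamma$ does not depend on $i$. It therefore equals the difference of the two averages, whose length is at most $1/\sqrt\nu$. ∎

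## Appendix D: Proof of Theorem 3

Suppose that $R_{\rm IF}\le R+\log C$ on $\mathcal K(R)$, and put $s=\lceil625C^4\rceil$. We will show that
$$
(7s^3)^s\log R>\log N. \tag{14}
$$
Since $\log N=R/2-O(1)$, this gives $s=\Omega(\log R/\log\log R)$ and proves the theorem.

Assume that (14) fails. Then both $R$ and $N$ exceed $(7s^3)^s$, which we use freely to absorb small powers of $s$. Define
$$
\beta_j=R^{-(7s^3)^{j-1}},\qquad j=1,\dots,s+1 .
$$
Our assumption says that $\beta_{s+1}N\ge1$.

Apply Lemma 3(4) with $M=25C$. The rows of a nonsingular matrix can be ordered so that its diagonal has no zero. Hence, for each $x\in[N]$ and $i\in[T]$, there is $\mathbf u_{i,x}\in\mathbb Z^T$ with
$$
i\in\operatorname{supp}\mathbf u_{i,x},\qquad\|\mathbf u_{i,x}\|^2\le s,\qquad d(x\mathbf Q\mathbf u_{i,x})\le1/25. \tag{15}
$$
Each such vector has at most $s$ nonzero entries, and a nonzero entry takes one of at most $2\sqrt s\le s$ values.

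**Step 1: Kernels.** Fix $i$. Let $\boldsymbol\kappa\in\mathbb Z^T$ have support of size $j$ containing $i$. Call $\boldsymbol\kappa$ *popular* if $\mathbf u_{i,x}$ agrees with $\boldsymbol\kappa$ on that support for at least $\beta_jN$ values of $x$. Since $\beta_1\le1/s$, a popular vector with $j=1$ exists.

Let the *kernel* $\boldsymbol\kappa_i$ be a popular vector with $j$ as large as possible, and let $X_i$ be its set of values of $x$. For $x\in X_i$, call $\operatorname{supp}(\mathbf u_{i,x}-\boldsymbol\kappa_i)$ the *petal* of $x$. Each coordinate belongs to the petals of fewer than $s\beta_{j+1}N$ elements of $X_i$. Otherwise it would take one nonzero value at least $\beta_{j+1}N$ times, and $\boldsymbol\kappa_i$ could be extended.

Some $j\in[s]$ is shared by a set $\mathcal I$ of at least $T/s$ indices $i$. Fix this $j$ and put
$$
\beta=\beta_j\le1/R,\qquad\beta'=\beta_{j+1}=\beta^{7s^3},\qquad\nu=s^2,\qquad\eta=\beta^{3\nu}.
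$$
Note that $\beta^{2\nu}N\ge1$, and hence $\beta N\ge2$.

**Step 2: A small set of coordinates contains many petals.** Fix $i\in\mathcal I$. Call $t\in[N]$ *frequent* if there are at least $\beta^2N/8$ pairs $(x,x+t)$ in $X_i^2$. There are at least $|X_i|^2/4$ pairs with positive difference, and at most $\beta^2N^2/8\le|X_i|^2/8$ of them have a difference that is not frequent. Each difference occurs at most $|X_i|$ times. So at least $\beta N/8$ differences are frequent.

Let $J\subseteq[T]$ contain each coordinate independently with probability $\eta$. Say that $t$ is *covered* for $i$ if, for some pair $(x,x+t)\in X_i^2$, both petals lie in $J$.

We claim that a frequent $t$ is covered with probability at least $31/32$. This is clear if some pair with difference $t$ has two empty petals. Otherwise, each such pair uses between $1$ and $2s$ coordinates, and each coordinate is used by at most $2s\beta'N$ of the pairs. Greedy selection then gives at least $\beta^2/(32s^2\beta')$ pairs that use disjoint sets of coordinates. The probability that none of these sets lies in $J$ is at most
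$$
\exp\Big(-\frac{\beta^2\eta^{2s}}{32s^2\beta'}\Big)=\exp\Big(-\frac{\beta^{2-s^3}}{32s^2}\Big)\le\frac1{32}.
$$

Call $i\in\mathcal I$ *good* if at least half of its frequent differences are covered. By Markov's inequality, each $i$ fails to be good with probability at most $1/16$. Hence at least half of $\mathcal I$ is good with probability at least $7/8$. Also $|J|\le2\eta T$ with probability at least $1/2$.

Fix a set $J$ for which both events occur. There are then at least $T/(2s)$ good indices, each with at least $\beta N/16$ covered differences.

**Step 3: Removing the petals.** Let $W$ be the span of the columns of $\mathbf Q$ indexed by $J$. Let $\mathbf D$ be the linear map that multiplies $W$ by $N^{-2}$ and fixes $W^\perp$. This map does not increase lengths, and it shrinks the volume of any independent set of vectors by a factor of at most $N^{2|J|}$.

If $t$ is covered for $i$ by the pair $(x,x')$, where $x'=x+t$, then
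$$
t\mathbf Q\boldsymbol\kappa_i=x'\mathbf Q\mathbf u_{i,x'}-x\mathbf Q\mathbf u_{i,x}-x'\mathbf Q(\mathbf u_{i,x'}-\boldsymbol\kappa_i)+x\mathbf Q(\mathbf u_{i,x}-\boldsymbol\kappa_i).
$$
The last two terms lie in $W$ and have length at most $N\sqrt s$ each. By (15),
$$
\operatorname{dist}(t\mathbf D\mathbf Q\boldsymbol\kappa_i,\ \mathbf D\mathbb Z^T)\le\frac2{25}+\frac{2\sqrt s}N\le\frac1{10}. \tag{16}
$$

The lattice $\mathbf D\mathbb Z^T$ may have very short vectors, which we now project out. For as long as possible, choose $\mathbf g_1,\mathbf g_2,\ldots\in\mathbf D\mathbb Z^T$ so that each has distance in $(0,1/2)$ from the span of its predecessors. Suppose that $m$ vectors are chosen. Their volume is at most $2^{-m}$. It is also at least $N^{-2|J|}$, because independent integer vectors have volume at least one. Thus
$$
m\le2|J|\log N. \tag{17}
$$
Let $\boldsymbol\Pi$ be the orthogonal projection onto the orthogonal complement of $\mathbf g_1,\dots,\mathbf g_m$. By the stopping rule, the nonzero elements of $\Gamma=\boldsymbol\Pi\mathbf D\mathbb Z^T$ have length at least $1/2$.

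**Step 4: One value of $t$ serves many kernels.** For a good $i$, apply Lemma 5 to $\Gamma$ and $\mathbf w=\boldsymbol\Pi\mathbf D\mathbf Q\boldsymbol\kappa_i$. By (16), its hypothesis holds with density $\beta/16$. It gives at least $(\beta/32)^\nu N-1\ge\beta^{2\nu}N$ values $t\in[N]$ for which
$$
\|\boldsymbol\Pi\mathbf D(\mathbf v_i-t\mathbf Q\boldsymbol\kappa_i)\|\le1/s\quad\text{for some }\mathbf v_i\in\mathbb Z^T. \tag{18}
$$
By averaging, a single $t$ satisfies (18) for at least $\beta^{2\nu}T/(2s)$ indices $i$.

Among the kernels of these indices, choose a maximal independent family, say of size $r$. Since $i\in\operatorname{supp}\boldsymbol\kappa_i$, the supports of this family cover all these indices. Each support has size at most $s$, so
$$
r\ge\beta^{2\nu}T/(2s^2). \tag{19}
$$

**Step 5: A sublattice of small volume.** Now take $M=4C\sqrt s\le N$. Consider the following $m+r$ independent vectors of $L_{\mathbf Q}(t,M)$:
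$$
(\mathbf 0,\ M\mathbf D^{-1}\mathbf g_l),\quad l\in[m],\qquad\text{and}\qquad\big(\boldsymbol\kappa_i/M,\ M(\mathbf v_i-t\mathbf Q\boldsymbol\kappa_i)\big),
$$
where $i$ runs over the chosen family.

Apply $\mathbf D$ to their second components. The first $m$ images have Gram–Schmidt lengths at most $M/2$. By (18) and $\sqrt s\ge25C^2$, each remaining image lies within
$$
\frac{\sqrt s}M+\frac Ms\le\frac1{4C}+\frac4{25C}\le\frac1{2C}
$$
of the span of the first $m$. Comparing the resulting bound on the volume of the original vectors with Lemma 3(1), we obtain
$$
C^{-(m+r)}\le N^{2|J|}(M/2)^m(2C)^{-r}.
$$
By (17), $2\le CM\le s$ and $2\log N\le R$, it follows that
$$
r\le2|J|\log N\cdot\log(CM)\le2\eta TR\log s .
$$
Together with (19) and $\eta=\beta^{3\nu}$, this gives $R^{\nu}\le\beta^{-\nu}\le4s^2R\log s$. That is impossible, since $\nu=s^2$ and $R>(7s^3)^s$. Hence (14) holds. ∎
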